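# Asynchronous Distributed Optimization With Gradient-Proportional Thresholds Can Need Exponentially Many Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the communication cost of the event-driven optimization scheme of Zhong and Cassandras, in which a node broadcasts when its estimation error reaches $K$ times the norm of its partial gradient. We consider $N$ nodes that use static estimates and all update at every step, with step size $\alpha$, on an objective with $L$-Lipschitz gradient. For $KL\le1$, periodic communication converges with $N$ broadcasts per $\lfloor K/\alpha\rfloor$ steps. We prove that, with negligible delays, the worst-case cost of the event-driven scheme is $2^N-1$ broadcasts per $K/\alpha$ steps in the limit where first $\alpha$ and then $K$ tend to zero. With a one-step delay and a small step size, all nodes but one can be made to broadcast at every step, for any $N\ge3$. The exponential cost can also be robust. For each $K\le1/L$ we construct a quadratic objective with condition number at most three on which, for all sufficiently small step sizes and most initial states, the scheme settles into at least $2^{N/2}$ broadcasts per $K/\alpha$ steps, with or without bounded delays.**

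***Index Terms*—Asynchronous optimization, communication complexity, distributed optimization, event-driven communication, lower bounds.**

## I. Introduction

When cooperating nodes minimize a common objective over a wireless network, transmissions are often the scarcest resource. An event-driven node tries to conserve them by remaining silent until the information held by the others has become too inaccurate. Such a policy raises two questions: does the optimization process still converge, and how many messages does it use?

Zhong and Cassandras [1] answered the first question for a natural policy within the framework of [2]. Each node takes gradient steps of size $\alpha$ and tolerates an estimation error of $K$ times the norm of its own update direction. For small $K$ and $\alpha$, the gradient converges to zero, also under bounded delays. The second question is addressed in [1] by simulation. Large savings are observed relative to communicating at every step, although the authors caution that savings are not guaranteed.

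In this paper, we determine how far the analysis of [1] can be extended toward such a guarantee. We use static estimation and let every node update at every step. A node with a constant direction broadcasts about once every $M=K/\alpha$ steps, and periodic communication at that rate converges. One might therefore expect $O(N)$ broadcasts per $M$ steps from $N$ nodes. We show that the worst case is exponential. Let $L$ be the Lipschitz constant of the gradient and assume $KL\le1$.

1. With negligible delays and $\theta=KL\sqrt N<1$, any $\lfloor M(1-\theta)/(1+3\theta)\rfloor$ consecutive steps contain at most $2^N-1$ broadcasts. For small $\alpha$, well-conditioned objectives sustain $2^N-1$ broadcasts per $M$ steps over any prescribed horizon, after an initial period (Theorems 1 and 2).
2. With a one-step delay, $N\ge3$ and small $\alpha$, there is an instance on which $N-1$ nodes eventually broadcast at every step (Theorem 3).
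3. There is a well-conditioned quadratic, depending on $K$, on which the scheme eventually uses at least $2^{N/2}$ broadcasts per $M$ steps. This holds for all sufficiently small $\alpha$, for most initial states, and under small perturbations and bounded delays (Theorem 4).

The mechanism is that one node's broadcast can lower another node's gradient, and hence its threshold. The second node then broadcasts early. A node can in this way insert a message into every gap left by the preceding nodes.

Relative thresholds are standard in event-triggered control [3] and consensus [4], [5]. Their decentralized versions are known to lack a positive minimum inter-event time, and some exhibit Zeno behavior [5]–[7]. Those results concern the spacing of events, whereas we count the events along convergent executions. Long-run inter-event times under a single centralized trigger are studied in [8], [9]. The closest comparison with periodic communication is that of Meister *et al.* [10], who prove that time-triggering outperforms a fixed-level trigger in sufficiently large noise-driven consensus networks. Exponential message counts are known for asynchronous algorithms such as Bellman–Ford under adversarial timing [2], [11]. In our examples the updates are synchronous and the objective alone creates the timing. We are not aware of an earlier exponential lower bound, or a matching upper bound, for the policy of [1]. Our use of separated scales is in the spirit of the Klee–Minty construction [12], and our locking argument uses the firing-map viewpoint familiar from forced integrate-and-fire models [13].

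Section II specifies the model and the periodic benchmark. Section III gives the matching bounds under negligible delays, and Section IV treats a one-step delay. Section V constructs the quadratic example. Section VI discusses limitations and open questions.

## II. Event-Driven Optimization Framework

There are $N\ge2$ nodes. Node $i$ controls a vector $s_i$, and $\mathbf s=(s_1,\dots,s_N)$. Unmarked norms are Euclidean.

*Assumption 1:* The objective $H$ is nonnegative, $\nabla H$ is $L$-Lipschitz, and $0<\alpha\le K\le1/L$.

Let $\hat s_i(k)$ be the last state broadcast by node $i$ up to and including step $k$. Initial states are shared, so we set $\hat{\mathbf s}(k)=\mathbf s(k)=\mathbf s(0)$ for $k\le0$. Define

$$G_i(x,\mathbf z)=-\nabla_iH(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_N).$$

This is the direction computed by node $i$ from its own state $x$ and the estimates $\mathbf z$. Every node updates according to

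$$s_i(k+1)=s_i(k)+\alpha d_i(k).\tag{1}$$

*Negligible delays:* At step $k$, start with $\mathbf z=\hat{\mathbf s}(k-1)$. While some node satisfies

$$s_i(k)\ne z_i,\qquad \|s_i(k)-z_i\|\ge K\|G_i(s_i(k),\mathbf z)\|,\tag{2}$$

one such node broadcasts and $z_i$ becomes $s_i(k)$. Each node broadcasts at most once in this process. The final vector is $\hat{\mathbf s}(k)$, and $d_i(k)=G_i(s_i(k),\hat{\mathbf s}(k))$. Consequently,

$$\|s_i(k)-\hat s_i(k)\|\le K\|d_i(k)\|.\tag{3}$$

The ordering of simultaneous tests is left implicit in [1]. We adopt this convention because (3) is the bound used in [1, (14), (15)].

*Delay $D\ge1$:* Here $d_i(k)=G_i(s_i(k),\hat{\mathbf s}(k-D))$. Node $i$ broadcasts at step $k$ if $\|s_i(k)-\hat s_i(k-1)\|$ is positive and at least $K\|d_i(k)\|$.

Throughout, we write

$$M=K/\alpha,\qquad \theta=KL\sqrt N.$$

In our setting, the convergence condition of [1, Corollary 1] is $K<(2/L-\alpha)/(2\sqrt{\dim\mathbf s})$, which implies $\theta<1$. Our lower bounds allow arbitrarily small $K$, so they apply within this range.

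The following elementary benchmark uses the same updates and estimates, with periodic communication.

*Proposition 1:* Under Assumption 1, suppose that all nodes broadcast without delay every $\lfloor M\rfloor$ steps, and let $h=\alpha\lfloor M\rfloor$. A period that starts at $\mathbf s$ decreases $H$ by at least $h\|\nabla H(\mathbf s)\|^2/8$.

*Proof:* The estimates are fixed during a period. After $t$ steps, the direction of node $i$ therefore differs from $-\nabla_iH(\mathbf s)$ by at most $((1+\alpha L)^t-1)\|\nabla_iH(\mathbf s)\|$. Let $\Delta$ be the displacement over the period and put $x=hL\le1$. Summing gives

$$\|L\Delta+\nabla H(\mathbf s)\|\le(e^x-2x)\|\nabla H(\mathbf s)\|\le(1-x/4)\|\nabla H(\mathbf s)\|.$$

The Lipschitz property bounds $H(\mathbf s+\Delta)-H(\mathbf s)$ by $(\|L\Delta+\nabla H(\mathbf s)\|^2-\|\nabla H(\mathbf s)\|^2)/(2L)$, and the claim follows. ■

## III. Communication Analysis With Negligible Delays

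Fix $N,L,K,\alpha$. Let $W(T)$ be the largest number of broadcasts in steps $1,\dots,T$, over all objectives satisfying Assumption 1, all initial states and all orderings in (2). The worst-case communication rate is

$$\rho=\limsup_{T\to\infty}W(T)/T.$$

The maximizing objective is allowed to depend on $T$. The examples of Sections IV and V will not depend on a horizon.

### A. Upper Bound

*Theorem 1:* Under Assumption 1 and negligible delays, suppose that $\theta<1$ and

$$T_0=\left\lfloor\frac{1-\theta}{1+3\theta}M\right\rfloor\ge1.$$

The number of broadcasts in any $T_0$ consecutive steps is at most $2^N-1$. It is also at most $\sum_{n=1}^N\min\{T_0,2^n-1\}$.

*Proof:* We show that, among the active nodes, the one with the largest direction broadcasts at most once. We then split the interval at that broadcast.

Consider steps $p+1,\dots,p+T$, with $T\le T_0$, during which only nodes in a nonempty set $S$ broadcast. Let $i^*$ attain $\Gamma=\max_{i\in S}\|d_i(p)\|$. If $\Gamma=0$, then by (3) the nodes in $S$ have zero error, and they neither move nor broadcast in the interval. Suppose $\Gamma>0$ and put $\zeta=2\theta/(1+\theta)$. Then

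$$\alpha T(1+\zeta)\le(1-\zeta)K,\qquad \theta(2-\zeta)=\zeta.$$

We claim that every direction evaluated by a node $i\in S$ during the interval is within $\zeta\Gamma$ of $d_i(p)$. If this holds before step $k$, then each node in $S$ has traveled at most $(1-\zeta)K\Gamma$ since step $p$. Its error at step $p$ was at most $K\Gamma$. A gradient argument used by node $i$ at step $k$ thus differs from the one defining $d_i(p)$ by at most $(2-\zeta)K\Gamma$ in each block of $S$, and the other blocks are unchanged. The direction differs by at most $\theta(2-\zeta)\Gamma=\zeta\Gamma$, which proves the claim.

The threshold of $i^*$ is therefore always at least $(1-\zeta)K\Gamma$. Its total travel is strictly smaller, because its first step has length $\alpha\Gamma$. Hence $i^*$ broadcasts at most once, and not at all if its error at step $p$ is zero.

Let $n=|S|$, and let $c$ nodes of $S$ have zero error at step $p$. We prove by induction on $n$ that the interval contains at most $2^n-1-c$ broadcasts. This is clear for $n=0$ and for empty intervals. If $i^*$ is silent, removing it from $S$ gives the bound $2^{n-1}-c\le2^n-1-c$. Otherwise, its initial error is nonzero and it broadcasts at one step, together with $j$ other nodes. Those nodes start the remaining interval with zero error. Applying the induction hypothesis to $S\setminus\{i^*\}$ before and after that step gives

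$$(2^{n-1}-1-c)+(j+1)+(2^{n-1}-1-j)=2^n-1-c.$$

This proves the first bound.

For the second, fix $j\ge1$. The same splitting shows, by induction from $n=j-1$, that at most $2^{n-j+1}-1$ steps contain $j$ or more broadcasts. There are also at most $T_0$ such steps. Set $n=N$ and sum over $j$. ■

### B. Matching Lower Bound

From now on, node states are scalar. Consider a node whose direction is $u-ax$, where $x$ is its state, $u$ is constant and $a\in[L/2,3L/4]$. Each step multiplies its direction by $\nu=1-\alpha a$. If it starts with error $e\ge0$ and direction $b>0$, its test after $t$ steps without a broadcast is

$$e\ge b\,\phi(t),\qquad \phi(t)=K\nu^t-\alpha\sum_{l<t}\nu^l=(K+1/a)\nu^t-1/a.\tag{4}$$

The function $\phi$ is strictly decreasing and vanishes at $\pi(a)=\ln(1+Ka)/(-\ln\nu)$. An undisturbed node therefore broadcasts with *natural period* $\lceil\pi(a)\rceil$.

Let $I(a)=\int_0^K(1+ax)^{-1}dx$. We have $I(a)/\alpha-1\le\pi(a)\le I(a)/\alpha$. Since $KL\le1$, we also have $K/2\le I(a)<K$ and $I(L/2)-I(3L/4)\ge K^2L/32$. For $\alpha\le K^2L/100$, the open interval $\Pi=(\pi(3L/4),\pi(L/2))$ thus satisfies

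$$\Pi\subset(M/2-1,M),\qquad |\Pi|\ge\frac{K^2L}{32\alpha}-1>2,\tag{5}$$

and $M\ge100$. By continuity, every integer in $\Pi$ is a natural period.

The next lemma adds a node with prescribed broadcast times. It uses a coupling that is flat at every point where the existing nodes evaluate their gradients. We write $\mathbb N_0=\{0,1,\dots\}$.

*Lemma 1:* Consider a smooth objective $H$ and an execution up to step $T$ in which every $d_i(k)$ is positive. Let $J$ be a set of nodes, no two of which broadcast at the same step. Denote their broadcast steps by $p_1<\dots<p_r$, and put $p_0=0$, $p_{r+1}=T+1$. Choose an integer $P\in\Pi$, set $q_0=0$, and choose integers $q_l\in[p_l,p_l+P-1]$ for $1\le l\le r$, such that

$$p_{l+1}\notin q_l+P\mathbb N_0,\qquad 0\le l<r.\tag{6}$$

Then there is an objective $H(\mathbf s)+ax^2/2+\psi(\mathbf s,x)$, with $a\in[L/2,3L/4]$, $\psi$ smooth and $\sup\|\nabla^2\psi\|$ arbitrarily small, with the following properties up to step $T$. The old nodes behave as before. The new node has positive directions, and its broadcast steps in $[p_l,p_{l+1})$ are the positive elements of $q_l+P\mathbb N_0$ in that interval.

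*Proof:* Choose $a$ with natural period $P$. We first prescribe a trajectory with $x(0)=0$ and directions $d(p_l+t)=b_l\nu^t$ for $p_l+t\in[p_l,p_{l+1})$. Take $b_0=1$. For $l\ge1$, let $e>0$ be the error before the test at step $p_l$, and take $b_l=e/\phi(q_l-p_l)$. This is positive because $q_l-p_l<\pi(a)$. By (4), the resulting broadcasts are the required ones.

The quantity $d(k)+ax(k)$ is constant on each $[p_l,p_{l+1})$. The vector $\hat{\mathbf s}_J(k)$ is also constant there, and it differs between intervals because the states are increasing. Hence there is a smooth, compactly supported function $u$ with

$$u(\hat{\mathbf s}_J(k))=d(k)+ax(k),\qquad 0\le k\le T,$$

that is constant near each point of the finite set $\prod_{j\in J}\{s_j(0),\dots,s_j(T)\}$. Let $\chi$ be smooth and compactly supported, with $\chi(x)=x$ on $[-1,1]$. Set $\psi=-\epsilon u(\mathbf s_J)\chi(x)$, with $\epsilon>0$ small.

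Since $\nabla u$ vanishes on that finite set, all directions evaluated by the old nodes are unchanged. The new node follows $\epsilon x(k)$, and this scaling does not affect its tests. The only additional test occurs at a step $p_{l+1}$, before the node in $J$ has broadcast. It uses the continuation of the $l$th piece and fails by (6). ■

*Theorem 2:* Suppose that $KL\le1$ and delays are negligible.

(a) If $\alpha\le K^2L/(100N2^N)$, then $\rho\ge(2^N-1)/M$.

(b) If $\alpha\le K^2L/100$, then $\rho\ge\min\{1,2^{N-1}/M\}$ and $\rho\ge N-\lceil\log_2M\rceil$.

These bounds hold even when restricted to scalar states and smooth objectives whose Hessians have all eigenvalues in $[L/4,L]$.

*Proof:* Fix a horizon. Start with $a_1s_1^2/2$ and $s_1(0)=-1$, so that node 1 broadcasts at the multiples of its natural period $P_1$. Add nodes by Lemma 1, keeping the total Hessian perturbation below $L/4$, and finally add a constant to make $H$ nonnegative. Unless stated otherwise, $J$ consists of all preceding nodes. We call $[p_l,p_{l+1})$ a *gap* and $[jP_1,(j+1)P_1)$ a *block*.

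(a) Put $w=2^N$. By (5), we can choose integers $P_n=P_1-2(n-1)w$ in $\Pi$ for $n=1,\dots,N$, and all exceed $2w$. We maintain the following description after $n$ nodes. Each block except the first consists of one long gap of length $P_n$ and $2^n-2$ short gaps. The first block consists of a gap of length $P_n$ followed by short gaps. Each short gap has length at most $2w$ and divisible by $2^{N-n}$.

Add node $n+1$ with period $P_{n+1}$. In a short gap, choose $q_l$ to be the midpoint. In a long gap $[p,p+P_n)$ with $p>0$, choose $q_l=p+w$. The node then broadcasts at $p+w$ and $p+P_n-w$, leaving a long gap of length $P_{n+1}$. In the initial gap it broadcasts once, at $P_n-2w$. Condition (6) holds in each case, and the description is preserved. At the end, each block except the first contains $2^N-1$ broadcasts, and $P_1<M$.

(b) Choose consecutive integers $P_1,P_1+1\in\Pi$, and give every added node period $P_1+1$. Such a node is silent in the initial gap. In a later gap of length $g\ge2$, take $q_l=p_l+\lfloor g/2\rfloor$. In a gap of length one, take $q_l=p_l+2$, so that the node is silent there. After $n$ nodes, each block except the first contains $\min\{P_1,2^{n-1}\}$ broadcasts. This proves the first bound.

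After $n_0=\lceil\log_2P_1\rceil+1$ nodes, exactly one node broadcasts at each step from $P_1$ on. For the second bound, which is trivial if $N<n_0$, add all further nodes with $J=\{1,\dots,n_0\}$ and $q_l=p_l$. Each broadcasts at every such step, giving $N-n_0+1$ broadcasts per step. ■

*Corollary 1:* Suppose that delays are negligible.

(a) For fixed $N,L,K$ with $\theta<1$,

$$2^N-1\le\liminf_{\alpha\to0}M\rho\le\limsup_{\alpha\to0}M\rho\le\frac{1+3\theta}{1-\theta}(2^N-1).$$

(b) If $\theta\le1/2$, $\alpha\le K^2L/100$ and $N\ge\log_2M$, then

$$\log_2M-6\le N-\rho\le\log_2M+1.$$

*Proof:* Part (a) and the right inequality in (b) follow directly from Theorems 1 and 2. In (b) we have $T_0\ge M/8$. With $q=\lfloor\log_2T_0\rfloor\le N$, the second bound of Theorem 1 gives $\rho\le N-q+2$, and $q\ge\log_2M-4$. ■

Thus the constant $2^N-1$ is sharp as $\theta\to0$. Part (b) compares the scheme with the baseline of [1], which sends $N$ messages per step. In a large network, the guaranteed saving is only $\log_2M+O(1)$ of these messages.

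## IV. Communication With Non-Negligible Delays

The proof of Theorem 1 uses the fact that every error is bounded in terms of a direction computed from current estimates. A one-step delay removes this property, and the conclusion fails with it.

*Theorem 3:* Let $N\ge3$, $KL\le1$, $\alpha\le K^2L/100$ and $D=1$. There are a smooth objective, with Hessian eigenvalues in $[L/4,L]$, and an initial state for which $N-1$ nodes broadcast at every step $k\ge M$.

*Proof:* We use node 1 to place the other nodes on a rapidly decaying mode of the delayed recursion. By (5), choose $a_1,a\in[L/2,3L/4]$ with natural periods $P_1$ and $k_0=P_1+1<M$. Put $c=L/8$, $s_1(0)=-1$ and, up to an additive constant,

$$H=\frac{a_1}2s_1^2+\frac a2\sum_{i\ge2}s_i^2+\frac c{N-2}\sum_{2\le i<j}s_is_j-\epsilon u(s_1)\sum_{i\ge2}\chi(s_i).$$

Here $\chi$ is as in Lemma 1. The smooth function $u$ equals one near $-1$ and is supported within distance $\alpha a_1/2$ of $-1$. The Hessian bounds hold for small $\epsilon>0$. Node 1 is unaffected by the coupling, and its first broadcast takes effect at step $k_0$.

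Start all other nodes at the same value $x(0)$, so that they share a trajectory $x(k)$. They are silent before $k_0$, and

$$x(k_0)=x(0)+\omega[\epsilon-(a+c)x(0)],\qquad \omega=\alpha\sum_{l<k_0}(1-\alpha a)^l<K.$$

The polynomial $\lambda^2-(1-\alpha a)\lambda+\alpha c$ is positive at zero and negative at $1/M$. Let $\lambda\in(0,1/M)$ be a root. Since $\lambda+\omega(a+c)<1$, we may set

$$x(0)=\frac{\omega\epsilon}{\lambda-1+\omega(a+c)},$$

and $|x(0)|<1$ for small $\epsilon$. Then $x(k_0)=\lambda\hat x(k_0-1)\ne0$.

Suppose that $k\ge k_0$ and $x(k)=\lambda\hat x(k-1)\neq0$. The equation for $\lambda$ gives

$$\alpha d(k)=-\alpha(a\lambda+c)\hat x(k-1)=-\lambda(1-\lambda)\hat x(k-1).$$

The error is $(1-\lambda)|\hat x(k-1)|$, and the threshold is $M\lambda<1$ times this error. All these nodes therefore broadcast, and $x(k+1)=\lambda x(k)=\lambda\hat x(k)$. Induction completes the proof. ■

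## V. A Robust Exponential Lower Bound for Quadratic Objectives

The preceding examples are tuned to a step size and an initial state. We now construct an objective on which an exponentially dense broadcast schedule attracts most executions. The result covers a broad class of implementations.

Fix $D\ge1$. A *recent direction* of node $i$ at step $k$ is any $G_i(x,\mathbf z)$ with $x\in\{s_i(k-1),s_i(k)\}$ and $z_j\in\{\hat s_j(k-D),\dots,\hat s_j(k)\}$ for each $j$. An execution of (1) is *$D$-admissible* if:

- Each $d_i(k)$ is a recent direction with $x=s_i(k)$.
- If node $i$ broadcasts at step $k$, then $|s_i(k)-\hat s_i(k-1)|\ge K|d|$ for some recent direction $d$.
- If node $i$ is silent at step $k$, then $|s_i(k)-\hat s_i(k-1)|\le K|d|$ for some recent direction $d$.

For a suitable $D$, this includes both implementations of Section II, bounded delays that vary between links, and tests that use the preceding step's threshold.

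*Theorem 4:* Let $N\ge2$, $KL\le1$, $R\ge1$ and $D\ge1$. There exist a symmetric $N\times N$ matrix $A$ with eigenvalues in $[L/4,3L/4]$ and constants $\eta,\alpha_0>0$ with the following property. Suppose that $\alpha\le\alpha_0$, that $\|\nabla H(\mathbf s)-A\mathbf s\|_\infty\le\eta\|\mathbf s\|_\infty$ for all $\mathbf s$, and that

$$0<\|\mathbf s(0)\|_\infty\le R|s_1(0)|.\tag{7}$$

Then every $D$-admissible execution converges to zero, and every sufficiently late run of $\lfloor M\rfloor$ consecutive steps contains at least $2^{N/2}$ broadcasts.

For any initial distribution with a density, the probability of (7) tends to one as $R\to\infty$. This is the meaning of "most initial states."

Multiplying $H$ by a constant and dividing $K$ and $\alpha$ by that constant leaves executions unchanged. We therefore assume $L=3$ and $K\le1/3$. We first construct an ideal continuous-time schedule with one-way coupling. We then show that the triggering rule enforces this schedule, and finally transfer it to a symmetric matrix and discrete time.

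### A. Construction of the Schedule

Let $\tau=\ln(1+K)<K$. For a number $0<\delta\le\tau2^{-N-2}$ to be chosen below, define

$$E_1=\tau\mathbb Z,\quad E_2=\tfrac\tau2+\tau\mathbb Z,\quad E_3=\tfrac\tau2+\delta+\tau\mathbb Z,\quad E_4=\delta+\tau\mathbb Z.$$

For $\ell\ge1$ and $Q=\tau2^{-\ell}$, define

$$E_{2\ell+3}=\tfrac Q2+Q\mathbb Z,\qquad E_{2\ell+4}=\tfrac Q2+\delta+Q\mathbb Z.$$

We use only $E_1,\dots,E_N$, and denote the spacing of $E_n$ by $Q_n$. These sets are disjoint. The first $2\ell+2$ sets partition $Q\mathbb Z\cup(\delta+Q\mathbb Z)$, each lying in one of the two progressions. A half-open interval of length $\tau$ contains $2^{N/2}$ points of $E_1\cup\dots\cup E_N$ if $N$ is even, and $3\cdot2^{(N-3)/2}>2^{N/2}$ points if $N$ is odd.

For a function $y_n$ on $\mathbb R$, let $\hat y_n(t)$ be its value at the last point of $E_n$ not exceeding $t$. Put $\beta=1/48$.

*Lemma 2:* There exist $\delta$, numbers $a_1=1$ and $a_2,\dots,a_N\in[3/2,2]$, coefficients $b_{nj}$ for $j<n$ with $|b_{nj}|\le\beta/N$, and positive continuous functions $y_n$ such that $y_1=e^{-t}$, $y_n(t+Q_n)=e^{-Q_n}y_n(t)$, and

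$$-\dot y_n=v_n:=a_ny_n-\sum_{j<n}b_{nj}\hat y_j\tag{8}$$

outside $E_1\cup\dots\cup E_{n-1}$. Moreover, fix $n\ge2$, omit this index, and set

$$r=v/y,\qquad F=y+Kv,\qquad r^*=(e^Q-1)/K\le1.$$

There are $p<m<p'\le p+Q$, with $m\in E_n$, such that:

(i) $r$ is continuous outside $\{p,p'\}+Q\mathbb Z$ and has finite positive one-sided limits everywhere;

(ii) $r$ is strictly decreasing on $(p,p')$, and $r(m)=r^*$;

(iii) $\inf r>r^*$ on $(p',p+Q)$, if this interval is nonempty;

(iv) $F(t^-)>y(m)$ for $m<t\le p'$.

*Proof:* We define each $y$ over one period, using pieces of the form $c_0+c_1e^{-at}$, and extend it by the scaling relation.

For nodes 2 and 3, we have $Q=\tau$ and $r^*=1$. Take $(p,p')=(0,\tau)$ and

$$y(t)=c+e^{-at},\qquad c=\frac{1-e^{-(a-1)\tau}}{e^\tau-1}>0.$$

Then $y(\tau)=e^{-\tau}y(0)$. The ratio $r=a/(1+ce^{at})$ is strictly decreasing and equals one at

$$m=\frac\tau2+\frac1a\ln\frac{(a-1)\sinh(\tau/2)}{\sinh((a-1)\tau/2)}.\tag{9}$$

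Take $a_2=2$, which gives $m=\tau/2$. For $1<a<2$, the last term in (9) is positive by strict convexity of $\sinh$ on $[0,\infty)$, and it tends to zero as $a\to2$. Choose $a_3<2$ sufficiently close to two, and let $\delta$ be this term. For node 4, take $a_4=a_3$ and translate the function of node 3 by $\tau/2$.

For $n\ge5$, take $a=2$, $(p,p')=(\delta,Q)$, and $m=Q/2$ or $Q/2+\delta$, according to $E_n$. Since $K\ge e^{2Q}-1$,

$$r^*\le1/(e^Q+1)<1/2.$$

On $[\delta,Q]$, set $y=c+e^{-2t}$, with $c>0$ chosen so that $r(m)=r^*$. Here $r$ is strictly decreasing and $re^{2t}$ is increasing, so $r\le r^*e^{2(m-\delta)}\le r^*e^Q<1$. The value required at the end of the period therefore satisfies

$$y(Q+\delta):=e^{-Q}y(\delta)<e^{-\delta}y(Q).$$

Interpolate on $[Q,Q+\delta]$ by $c_0+c_1e^{-2t}$, where necessarily $c_1>0$. By the mean value theorem for $\ln y$, we have $r>1$ somewhere in this interval. If $c_0\le0$, then $r\ge2$ throughout it. If $c_0>0$, then $r$ varies there by a factor of at most $e^{2\delta}<2$. In both cases $r>1/2>r^*$. Properties (i)–(iii) now hold for all nodes.

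On $(p,p')$ we have $\dot v=-av$, and $p'-m\le\tau/2$. Hence, for $m<t\le p'$,

$$y(m)-y(t)=v(t^-)\frac{e^{a(t-m)}-1}{a}\le\frac Ka v(t^-)<Kv(t^-),$$

which is (iv).

It remains to choose the coefficients. The function $\dot y_n+a_ny_n$ is piecewise constant and tends to zero at $+\infty$. Its jumps lie in $p+Q\mathbb Z$ and $p'+Q\mathbb Z$. On each progression, the jump at $t$ is a fixed multiple of $e^{-t}$, and each progression is a disjoint union of sets $E_j$ with $j<n$. Likewise, $\hat y_j$ tends to zero and its jump at $t\in E_j$ is a fixed nonzero multiple of $e^{-t}$. Matching the jumps gives coefficients satisfying (8). Scaling $y_n$ by a small positive constant scales these coefficients and preserves (i)–(iv). Doing so successively for $n=2,\dots,N$ gives $|b_{nj}|\le\beta/N$. ■

### B. Locking of the Broadcast Times

Since $y$ is decreasing, a node that last broadcast at $t_j$ meets its threshold when $F(t)\le y(t_j)$. The next lemma shows that only the intended schedule is compatible with this rule over all of $\mathbb R$.

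*Lemma 3:* Fix $n\ge2$ and use the notation of Lemma 2. Suppose that a strictly increasing sequence $(t_j)_{j\in\mathbb Z}$ satisfies, for all $j$,

$$F(t)\ge y(t_j)\quad\text{at continuity points }t\in(t_j,t_{j+1}),\tag{10}$$

$$\min\{F(t_{j+1}^-),F(t_{j+1}^+)\}\le y(t_j).\tag{11}$$

Then $\{t_j\}=E_n$.

*Proof:* The function $r$ is $Q$-periodic, and

$$\frac{F(t^\pm)}{y(t-Q)}=\frac{1+Kr(t^\pm)}{1+Kr^*}.\tag{12}$$

In particular, $F(m+Q)=y(m)$, and $F=(1+Kr)y$ is continuous and strictly decreasing near $m+Q$. We also have $F(t^\pm)>y(m)$ for $m<t<m+Q$. Up to the left limit at $p'$ this is (iv). Beyond that, $r>r^*$, so (12) gives $F(t^\pm)>y(t-Q)>y(m)$.

If $t_j\ge m$, these facts and (11) give $t_{j+1}\ge m+Q$, strictly when $t_j>m$. If $t_j\le m$, then (10) gives $t_{j+1}\le m+Q$, strictly when $t_j<m$. Thus $t_j-m$ and $t_{j+1}-m-Q$ have the same sign. The same holds with any point of $E_n$ in place of $m$. Either the conclusion holds or, after reindexing,

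$$\varphi_j:=t_j-jQ\in(m,m+Q)\quad\text{for all }j\in\mathbb Z.$$

We exclude this alternative by letting $j\to-\infty$. Note that

$$\frac{y(\varphi_j)}{y(\varphi_{j+1})}=\frac{y(t_j)}{y(t_{j+1}-Q)}.\tag{13}$$

If $\varphi_j\le p'$, then (12) gives $F((t_j+Q)^-)<y(t_j)$, so $\varphi_{j+1}<\varphi_j$ by (10). There are consequently two cases.

First, suppose that $\varphi_j\le p'$ for all $j$. For $j<0$, we have $\varphi_{j+1}\in[\varphi_0,p']$. By (10) and (12), the ratio (13) is at most $(1+Kr(\varphi_0^-))/(1+Kr^*)<1$. Hence $y(\varphi_j)\to0$ as $j\to-\infty$.

Second, suppose that $\varphi_j>p'$ for all $j\le j_0$. By (11) and (12), the ratio (13) exceeds one for $j<j_0$. Thus $\varphi_j\in(p',\varphi_{j_0}]$ for all $j\le j_0$. On this interval $\inf r>r^*$, by (ii) and (iii). The ratios are therefore bounded below by a constant greater than one, and $y(\varphi_j)\to\infty$.

Both cases are impossible, because $y$ is positive and continuous on $[m,m+Q]$. ■

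### C. Transfer to a Quadratic Objective

For $0<\epsilon\le\beta/2$, define the symmetric matrix $A_\epsilon$ by

$$(A_\epsilon)_{nn}=a_n,\qquad (A_\epsilon)_{nj}=(A_\epsilon)_{jn}=-\epsilon^{n-j}b_{nj}\quad(j<n).$$

By Gershgorin's theorem, its eigenvalues lie in $[3/4,9/4]$. Consider any objective with

$$\|\nabla H(\mathbf s)-A_\epsilon\mathbf s\|_\infty\le\epsilon^N\|\mathbf s\|_\infty\quad\text{for all }\mathbf s.\tag{14}$$

In the original coordinates, the direction of node $n$ at a point $\mathbf z$ differs from $-a_nz_n$ by at most $2\epsilon\|\mathbf z\|_\infty$. We also use the scaled coordinates $x_n=s_n/\epsilon^{n-1}$, with estimates and directions scaled in the same way. This preserves (1) and the triggering tests. In scaled coordinates, the direction is

$$-a_nz_n+\sum_{j<n}b_{nj}z_j+\xi,\qquad |\xi|\le2\epsilon\|\mathbf z\|_\infty.\tag{15}$$

Indeed, the coefficient of $z_j$ for $j>n$ becomes $\epsilon^{2(j-n)}b_{jn}$, and the error in (14) contributes at most $\epsilon\|\mathbf z\|_\infty$.

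*Lemma 4:* Suppose that $\epsilon\le1/(96R)$, $\alpha\le1/10$ and $(1-5\alpha/4)^D\ge1/2$. Under (7) and (14), every $D$-admissible execution satisfies

$$s_1(k+1)=[1-\alpha(1+\gamma_k)]s_1(k),\qquad |\gamma_k|\le12R\epsilon\le1/8.\tag{16}$$

Moreover, for all sufficiently large $k$,

$$\|\mathbf x(k)\|_\infty\le|s_1(k)|,\qquad \|\hat{\mathbf x}(k)\|_\infty\le3|s_1(k)|.\tag{17}$$

*Proof:* We first prove a comparison statement valid in either coordinate system. Write $\mathbf q$ for $\mathbf s$ or $\mathbf x$. In both systems, directions differ from $-a_nz_n$ by at most $2\beta\|\mathbf z\|_\infty$. Suppose that, up to some step, a positive sequence $w$ satisfies

$$1-\tfrac54\alpha\le\frac{w(k)}{w(k-1)}\le1,\qquad |q_1(k)|\le w(k),\qquad \|\mathbf q(0)\|_\infty\le w(0),$$

where $w(k)=w(0)$ for $k<0$. We claim that $\|\mathbf q(k)\|_\infty\le w(k)$ and $\|\hat{\mathbf q}(k)\|_\infty\le3w(k)$ up to that step.

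Assume this before step $k$. Since $w$ changes by a factor of at most two over $D$ steps, for $n\ge2$ we have

$$|q_n(k)|\le(1-\tfrac32\alpha+12\beta\alpha)w(k-1)\le w(k).$$

Put $X=\|\hat{\mathbf q}(k)\|_\infty$. A broadcasting node has $|\hat q_n(k)|\le w(k)$. For a silent node we use admissibility and $K\le1/3$. Together, these give

$$X\le w(k)+\tfrac13\big(4w(k)+2\beta\max\{6w(k),X\}\big).$$

Since $\beta=1/48$, this implies $X\le3w(k)$ and proves the claim.

Apply the claim first to $\mathbf q=\mathbf s$ and $w(k)=R|s_1(k)|$. If its hypotheses hold through step $k$, then $|d_1(k)+s_1(k)|\le12R\epsilon|s_1(k)|$. This gives (16) at step $k$ and extends the hypotheses to step $k+1$. Hence (16) holds for all $k$.

Next, apply it to $\mathbf q=\mathbf x$ and

$$w(k)=\max\{|s_1(k)|,\ \|\mathbf x(0)\|_\infty(1-5\alpha/4)^k\}.$$

By (16), the first term is eventually the larger one, which gives (17). ■

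*Proof of Theorem 4:* We show that there is $\epsilon_0>0$ such that the conclusion holds under (7) and (14) whenever $\epsilon,\alpha\le\epsilon_0$. The theorem then follows with $A=A_{\epsilon_0}$, $\eta=\epsilon_0^N$ and $\alpha_0=\epsilon_0$. Convergence follows from Lemma 4, so only the count remains.

Suppose that no such $\epsilon_0$ exists. Then there are executions, indexed by $\kappa$, with $\epsilon_\kappa,\alpha_\kappa\to0$, each having arbitrarily late runs of $\lfloor K/\alpha_\kappa\rfloor$ steps with fewer than $2^{N/2}$ broadcasts. Choose such a run starting at a step $k_\kappa$ so late that (17) holds from step $k_\kappa-\lceil\kappa/\alpha_\kappa\rceil$ onward. Divide the scaled states, estimates and directions by $s_1(k_\kappa)$, assign time $\alpha_\kappa(k-k_\kappa)$ to step $k$, and interpolate the states linearly.

By (16), the first component converges to $e^{-t}$ uniformly on compact sets. By (15) and (17), all components are uniformly bounded and uniformly Lipschitz on each compact interval, for large $\kappa$. The Arzelà–Ascoli theorem gives a subsequence converging locally uniformly to a function $\mathbf x$ with

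$$\|\mathbf x(t)\|_\infty\le e^{-t}\quad\text{for all }t\in\mathbb R.\tag{18}$$

We prove by induction on $n$, passing to further subsequences and translating time once, that $x_n=y_n$ and that the broadcast times of node $n$ converge to $E_n$. The latter means that each point of $E_n$ is approached by exactly one broadcast time and that there are no other limit points.

*States.* For $n=1$ we already have $x_1=y_1$. For $n\ge2$, the induction hypothesis shows that the estimates of each node $j<n$ converge to $\hat y_j$, locally uniformly outside $E_j$. The delay $\alpha_\kappa D$ tends to zero. Summing (1) and using (15) and dominated convergence gives

$$\dot x_n=-a_nx_n+\sum_{j<n}b_{nj}\hat y_j$$

almost everywhere. Thus $x_n-y_n=ce^{-a_nt}$. Both $x_n$ and $y_n$ are $O(e^{-t})$ as $t\to-\infty$, by (18) and the scaling relation. Since $a_n>1$, we obtain $c=0$.

*Directions.* Consider recent directions of node $n$ at times converging to $t$. Because the sets $E_j$ are disjoint, at most one $\hat y_j$ with $j<n$ jumps at $t$. The corresponding estimate can approach only $\hat y_j(t^-)$ or $\hat y_j(t^+)$. By (15), the directions can therefore approach only $-v_n(t^-)$ or $-v_n(t^+)$. Both are nonzero.

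*Broadcast times.* Two consecutive broadcasts of node $n$ cannot approach the same time along any subsequence. Otherwise, the error at the second would tend to zero while its threshold would not. Broadcasts are thus eventually uniformly separated on each compact interval. Along a subsequence, they converge to a locally finite set, with exactly one broadcast approaching each of its points.

This set is unbounded in both directions. To see this, let $t<t'$ belong to $E_n$, and suppose that $[t,t']$ contains no limit point. For large $\kappa$, the node is silent near this interval and holds a single estimate. On $E_n$ we have $v_n\le y_n$, so admissibility at the two endpoints gives

$$y_n(t)-y_n(t')\le K\big(y_n(t)+y_n(t')\big).$$

Hence $e^{t'-t}\le(1+K)/(1-K)\le2$, which bounds the length of such an interval.

Enumerate the limit set as $(t_j)_{j\in\mathbb Z}$. Admissibility at silent steps gives (10), and admissibility at broadcasts gives (11). For $n=1$ we have $F=(1+K)e^{-t}$, so these conditions force $t_{j+1}-t_j=\tau$. We then replace each trajectory $\mathbf x(t)$ by $e^{t_0}\mathbf x(t+t_0)$. This preserves (15), (18) and $x_1=e^{-t}$, and makes the limit set equal to $E_1$. For $n\ge2$, Lemma 3 identifies the limit set as $E_n$. This completes the induction.

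The selected runs converge to a time interval of length $K>\tau$. Its interior contains at least $2^{N/2}$ points of $E_1\cup\dots\cup E_N$, each approached by a broadcast. For large $\kappa$, this contradicts the choice of the runs. ■

The extra messages do not buy faster convergence, as the following comparison shows.

*Corollary 2:* In the setting of Theorem 4, take $H(\mathbf s)=\mathbf s'A\mathbf s/2$. For all sufficiently small $\sigma>0$, the event-driven execution makes at least

$$2^{N/2}\,\frac{\ln(1/\sigma)}{KL}$$

broadcasts before $\|\mathbf s(k)\|\le\sigma$. With the same step size and initial state, the periodic scheme of Proposition 1 needs at most $CN\ln(1/\sigma)/(KL)$ broadcasts, where $C$ is an absolute constant.

*Proof:* Normalize $L=3$. By (16), $|s_1(k)|\ge e^{-5\alpha k/4}|s_1(0)|$. Reaching accuracy $\sigma$ therefore takes at least $4\ln(1/\sigma)/(5K)-O(1)$ runs of $\lfloor M\rfloor$ steps, and Theorem 4 applies to all but a bounded number of them. For the periodic scheme, we have $\|\nabla H\|^2\ge LH/2$ and $h\ge K/2$. By Proposition 1, each round of $N$ broadcasts multiplies $H$ by at most $1-KL/32$. ■

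## VI. Conclusion

We have determined the worst-case communication cost of the gradient-proportional policy of [1] with static estimates, simultaneous updates and negligible delays. In the limit of small step sizes and then small thresholds, it is $2^N-1$ broadcasts per $K/\alpha$ steps, whereas $N$ periodic broadcasts suffice. A one-step delay can remove almost all savings. An exponential cost also occurs robustly on well-conditioned quadratics. No refinement of the analysis can therefore give this policy a cost polynomial in $N$ per $K/\alpha$ steps, even under strong convexity and random initialization.

These are worst-case results, and they do not contradict the savings observed in the coverage simulations of [1]. Our objectives depend on $K$ and produce local gradients of very different magnitudes. The step size bound in Theorem 4 is not explicit, and it is necessarily exponentially small in $N$ because a step carries at most $N$ broadcasts. The results do not cover dynamic estimators, thresholds with a positive floor, or enforced waiting times.

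Two questions remain open. The first is the exact exponential base for quadratics with scalar states and negligible delays, which our bounds place between $\sqrt2$ and $2$. The second is whether the structure of coverage objectives permits a polynomial bound.
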